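# A Short Proof of the Discretization Bound for Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Games with continuous actions are usually solved on a finite grid. Kroer and Sandholm (2015) bounded the gain from deviating when an equilibrium of the grid game is played in the full game. Their proof adapts the proof of a general abstraction theorem. We give a short, self-contained proof that embeds a random copy of the grid game in the full game. It needs no beliefs, equilibrium refinement, or perfect recall. It also improves the bound: the information-set error term disappears and the nature error term is halved. The printed statement leaves three conventions implicit. We make them explicit and show by example that it fails without them.

**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent systems

**General Terms:** Theory; Economics

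**Keywords:** Extensive-form games; discretization; approximate equilibrium; random embedding

## 1. INTRODUCTION

Bids, bets, and noise levels range over intervals, while standard equilibrium solvers accept only finite trees. One therefore solves a game restricted to a grid and, during play, rounds each action to a grid point. The main theorem of Kroer and Sandholm [5, Theorem 2] says that the result is an $\epsilon$-Nash equilibrium, with

$$\epsilon=\max_i\Big\{2\epsilon^R_{r,i}+\overline W\sum_{k\in\mathcal H_i}\epsilon^0_k\Big\}+2\overline W\sum_{k\in\mathcal H_0}\epsilon^0_k. \tag{1}$$

The three terms, defined in Section 2, measure errors in payoffs, in distributions over information sets, and in nature's moves. Their proof invokes an abstraction theorem for finite games [4, Theorem 4.2] and indicates two changes to be made inside the proof of that theorem.

We prove (1) from first principles, with the second term deleted and the third halved. The main observation is that moving the grid points within their intervals never separates two nodes of an information set. A deviation in the full game can therefore be read off along any displaced copy of the grid, and this gives a legal deviation in the grid game. A suitable random displacement reproduces the play of the full game exactly.

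Two lines of earlier work are relevant. The first is abstraction with bounds, including results for stochastic games [11] and for imperfect recall [9, 6]. Closest to our subject are the analysis in [4], which introduces the self-trembling refinement of Nash equilibrium, and its successors. Of these, [6] bounds the regret at each information set and then inducts over levels, and [7] gives an exact, strategy-dependent decomposition of abstraction error. These works treat general abstractions and compare distributions inside information sets. For discretizations, we show that this comparison can be omitted.

The second line supplies our tools. Making all random choices before play begins goes back to Kuhn [8]. The idea that surplus information can be simulated privately appears in Gossner [1] and, for dynamic games, in Tang et al. [12]. Our estimate for nature's moves is the argument behind the simulation lemma of Kearns and Singh [3], with the usual centering of values (see [10, Appendix A]). No result from these papers is assumed below.

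## 2. EXTENSIVE-FORM GAMES

A game $\Gamma$ has a tree $S$ of finite depth with root $r$. A node is a sequence of actions, its *level* is its length, and $sa$ is the child of $s$ reached by $a\in A_s$. Player $i$ moves at the levels in $\mathcal H_i$. Nature moves at the levels in $\mathcal H_0$, with action law $\sigma_0(s,\cdot)$. A leaf $z$ pays Player $i$ an amount $u_i(z)\in[0,\overline W]$.

The nodes of an information set $I$ share a level and an action set $A_I$. We write $x\sim y$ when $x$ and $y$ lie in one information set. Each nature node counts as a singleton information set. Anything indexed by $I$ may also be indexed by a node of $I$.

### 2.1 Continuous action spaces

Each action set is a disjoint union of finitely many discrete actions and finitely many intervals. As in [5], the subtrees below an interval are instances of one prototype, and we label their actions accordingly. Thus, if entry $k$ of a node $x$ lies in an interval $C$, overwriting it with $b\in C$ gives a node $x[k\leftarrow b]$ with the same available actions. This operation is the bijection $\phi$ of [5]. Payoffs and nature's probabilities may change under it.

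**Definition 1.** *The game is* admissible *if, whenever entry $k$ of a non-leaf node $x$ lies in an interval $C$, one of the following holds.*

1. *(The entry is hidden.) $x[k\leftarrow b]\sim x$ for all $b\in C$.*
2. *(The entry is observed.) Every $y\sim x$ has the same $k$th action as $x$, taken at the same information set, and $y[k\leftarrow b]\sim x[k\leftarrow b]$ for all $b\in C$.*

Section 2.4 checks that this covers the setting of [5].

### 2.2 Equilibrium notions

A behavioral profile $\rho$ assigns an action law $\rho(I,\cdot)$ to each player information set. At nature nodes we set $\rho=\sigma_0$. Its expected payoff is $u_i(\rho)$. It is an *$\epsilon$-Nash equilibrium* if no player gains more than $\epsilon$ by switching to another behavioral strategy. Strategies, nature's laws, payoffs, and rounding maps are Borel measurable.

### 2.3 Discretization mapping and error terms

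Rounding to a grid and displacing a grid are instances of the same operation.

**Definition 2.** *A* substitution *$\theta$ consists of maps $\theta_I:A_I\to A_I$ that fix discrete actions and send each interval into itself. It acts on nodes by $\theta(r)=r$ and $\theta(sa)=\theta(s)\,\theta_s(a)$.*

**Proposition 1.** *In an admissible game, $x\sim y$ implies $\theta(x)\sim\theta(y)$ for every substitution $\theta$.*

*Proof.* We overwrite entries from last to first. Let $x^k$ have the first $k$ entries of $x$ and the remaining entries of $\theta(x)$, and define $y^k$ likewise. It suffices to show that $x^k\sim y^k$ implies $x^{k-1}\sim y^{k-1}$.

If entry $k$ is observed at $x^k$ or at $y^k$, both nodes take the same $k$th action at the same information set. Then $\theta$ writes the same value into both, and Condition 2 gives the claim. Otherwise each of the two entries is discrete or hidden, so $x^{k-1}\sim x^k\sim y^k\sim y^{k-1}$. □

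A *discretization* selects finite sets $A'_I\subseteq A_I$ that contain the discrete actions and meet every interval. Restricting to these actions gives a finite game $\Gamma'$ with tree $S'\subseteq S$, inherited payoffs, and information sets $I\cap S'$. Its nature probabilities $\sigma'_0$ are arbitrary. We write $u'_i$ for expected payoffs in $\Gamma'$.

A *discretization mapping* is a substitution $g$ whose action on nodes, denoted $h$, sends $S$ into $S'$, and such that $g_s$ fixes every point of $A'_{h(s)}$. The *cells* $g_s^{-1}(a')$, for $a'\in A'_{h(s)}$, partition $A_s$.

The error terms are those of [5]. The reward error is

$$\epsilon^R_{s,i}=\begin{cases}|u_i(s)-u_i(h(s))|&\text{at a leaf,}\\ \sup_{a\in A_s}\epsilon^R_{sa,i}&\text{at a player node,}\\ \int\epsilon^R_{sa,i}\,\sigma_0(s,da)&\text{at a nature node,}\end{cases}$$

with an upper integral if necessary. The nature error at a nature node $s$ is

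$$\epsilon^0_s=\sum_{a'\in A'_{h(s)}}\big|\sigma_0(s,g_s^{-1}(a'))-\sigma'_0(h(s),a')\big|.$$

For a player information set $I$, let $f(I)$ be the information set of $\Gamma'$ containing $h(I)$, which exists by Proposition 1. Weight the nodes of $I$ and of $f(I)$ by nature's contribution to reaching them in the respective games, and normalize. Then $\epsilon^0_I$ is the $\ell_1$ distance between the image of the first distribution under $h$ and the second. Our proof uses only that $\epsilon^0_I\ge0$.

Finally, $\epsilon^0_k(\rho)$ is the expected error met at level $k$ in a play of $\rho$. This error is $\epsilon^0_s$ at a nature node, $\epsilon^0_I$ at a player node, and zero if play has ended.

### 2.4 Strategy mapping

The *lift* of a profile $\sigma'$ of $\Gamma'$ is the profile $\sigma$ that, at $I$, plays each $a'\in A'_{f(I)}$ with probability $\sigma'(f(I),a')$.

The lift requires $f$ to exist. Accordingly, the setting of [5] has two ingredients. Its Definition 1 requires that either Condition 1 holds, or every $y\sim x$ passes through the same node and interval as $x$ at entry $k$, with $y[k\leftarrow b]\sim x[k\leftarrow b]$ for all $b$ whenever their $k$th entries agree. Its Section 2.3 then asserts that $f$ exists for every discretization mapping.

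Any game with these two properties is admissible. Indeed, suppose that $x[k\leftarrow c]\not\sim x$, and let $a$ be entry $k$ of $x$. We need only exclude a node $y\sim x$ whose $k$th entry differs from $a$. Given such a $y$, choose a grid that omits $a$ at that position, contains $c$ there, and contains every other entry of $x$ and $y$ at its position. Round $a$ to $c$. Then $h(x)=x[k\leftarrow c]\not\sim y=h(y)$, so $f$ does not exist.

## 3. OVERVIEW OF THE APPROACH

An action can be sampled by choosing first a cell and then a point in that cell. We choose the points in advance, one per cell, from the root downward. This takes finitely many draws and produces a copy of $\Gamma'$ inside $\Gamma$. What remains is to choose cells, which amounts to playing the grid game.

On every copy, players who use lifted strategies play their grid strategies, and a deviator plays some legal grid strategy. The equilibrium inequality thus applies copy by copy, and only the errors in payoffs and nature's probabilities remain.

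## 4. DISCRETIZATION QUALITY BOUNDS

**Theorem 2.** *Let $\Gamma$ be admissible, with any discretization and discretization mapping. Let $\sigma$ be the lift of a $\delta$-Nash equilibrium $\sigma'$ of $\Gamma'$. For every player $i$ and every deviation $\tau=(\tau_i,\sigma_{-i})$,*

$$u_i(\tau)-u_i(\sigma)\le\delta+2\epsilon^R_{r,i}+\frac{\overline W}{2}\sum_{k\in\mathcal H_0}\big(\epsilon^0_k(\tau)+\epsilon^0_k(\sigma)\big). \tag{2}$$

*Proof.* Let $\rho$ be any profile of $\Gamma$.

*Drawing a copy.* Starting from the identity, we build a random substitution $\lambda$ level by level, so that $h(\lambda(x))=x$ for all $x\in S'$. Suppose this holds at level $k$, and let $I'$ be an information set of $\Gamma'$ at that level. By Proposition 1, $\lambda(I')$ lies in a single information set $I$ of $\Gamma$. For each $a'\in A'_{I'}$, put

$$\rho^\lambda(I',a')=\rho(I,g_I^{-1}(a')),$$

and use fresh randomness to draw the replacement $\lambda_{I'}(a')$ from $\rho(I,\cdot)$ conditioned on $g_I^{-1}(a')$. If this cell has probability zero, keep $a'$. In either case the replacement rounds to $a'$. Hence $\lambda$ is still a substitution, and $h(\lambda(xa'))=xa'$ for $x\in I'$.

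*Playing on the copy.* Given $\lambda$, let $X_0=r,X_1,\dots$ walk down $S'$ to a leaf $X$, using $\rho^\lambda$ at all nodes, including nature's. Then $\lambda(X_0),\lambda(X_1),\dots$ is distributed as a play of $\rho$. To see this, condition on $X_0,\dots,X_k$ and on the draws at levels less than $k$. These determine $s=\lambda(X_k)$ and do not involve the fresh randomness at level $k$. The next action is obtained by choosing a cell with its probability under $\rho(s,\cdot)$ and taking a point with the conditional law on that cell. So its law is $\rho(s,\cdot)$.

*Comparing payoffs.* Fix $\lambda$. Let $V(x)\in[0,\overline W]$ be Player $i$'s expected payoff from $x$ in $\Gamma'$ when the players follow $\rho^\lambda$ and nature follows $\sigma'_0$. Thus $V(r)=u'_i(\rho^\lambda)$ and $V(X)=u_i(X)$. Along the walk, the expected increment of $V$ is zero at a player node. At a nature node $x$ it is

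$$\sum_{a'}\big(\rho^\lambda(x,a')-\sigma'_0(x,a')\big)\big(V(xa')-\overline W/2\big),$$

which has absolute value at most $\frac{\overline W}{2}\epsilon^0_{\lambda(x)}$. Sum the increments and average over $\lambda$. Since the image of the walk is a play of $\rho$,

$$\big|\mathbb E\,u_i(X)-\mathbb E\,u'_i(\rho^\lambda)\big|\le\frac{\overline W}{2}\sum_{k\in\mathcal H_0}\epsilon^0_k(\rho).$$

That play ends at $z=\lambda(X)$, and $X=h(z)$. Moreover, $\mathbb E|u_i(z)-u_i(h(z))|\le\epsilon^R_{r,i}$, because this expectation obeys the recursion for $\epsilon^R$ with averages in place of suprema. Therefore

$$\big|u_i(\rho)-\mathbb E\,u'_i(\rho^\lambda)\big|\le\epsilon^R_{r,i}+\frac{\overline W}{2}\sum_{k\in\mathcal H_0}\epsilon^0_k(\rho). \tag{3}$$

*Using the equilibrium.* If $\rho_j=\sigma_j$ for a player $j$, then $\rho^\lambda_j=\sigma'_j$, by the definition of the lift and $h(\lambda(x))=x$. So on every copy, $u'_i(\sigma^\lambda)=u'_i(\sigma')$ and $u'_i(\tau^\lambda)\le u'_i(\sigma')+\delta$. Applying (3) to $\tau$ and to $\sigma$ gives (2). □

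Now let $\epsilon^0_k$ be the supremum of $\epsilon^0_k(\rho)$ over $\sigma$ and its unilateral deviations. Taking $\delta=0$ gives the theorem of [5] in a stronger form.

**Corollary 3.** *In an admissible game, the lift of any Nash equilibrium of $\Gamma'$ is an $\epsilon$-Nash equilibrium of $\Gamma$ for*

$$\epsilon=2\max_i\epsilon^R_{r,i}+\overline W\sum_{k\in\mathcal H_0}\epsilon^0_k,$$

*and hence for the value in (1).*

Taking the supremum over all profiles, or over all nodes at each level, gives bounds that do not depend on the equilibrium.

## 5. DIFFERENCES TO THE PRINTED STATEMENT

The proof is complete. This section explains the three conventions we have made explicit. In each case, a looser reading of [5] makes (1) false.

### 5.1 Reach probabilities

In [5], $\epsilon^0_k$ is an average under reach probabilities whose profile is not named. Theorem 2 uses just two profiles, the equilibrium and the deviation. The equilibrium alone does not suffice.

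Let a single player choose $a\in[0,1]$, after which nature pays her $1$ with probability $a$ and $0$ otherwise. Use the grid $\{0\}$ and keep nature's law there. The reward and information-set errors vanish, as does the nature error on the equilibrium path. Yet choosing $a=1$ gains $1$. In this example (2) holds with equality.

### 5.2 Rounding within an information set

We round an action in the same way at all nodes of an information set. To see why, let nature toss a hidden fair coin, and let a player then choose $a\in[0,1]$. She earns $1$ if $a<2/3$ after heads or $a>1/3$ after tails, and $0$ otherwise. Use the grid $\{0,1\}$. If rounding could depend on the coin, it could preserve every payoff, and all errors would vanish. Yet the grid earns $1/2$, while $a=1/2$ earns $1$.

### 5.3 The information set mapping

The existence of $f$ for every discretization mapping is presented in [5] as a consequence of its Definition 1. It is in fact an additional hypothesis, because that definition literally permits partial observation of a continuous action. Assuming $f$ only for the mapping at hand does not suffice for (1), as the following game shows.

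Nature draws $t$ uniformly from $[0,3]$. The left, middle, and right cells $[0,1)$, $[1,2]$, $(2,3]$ round to $0,1,3$, and $\sigma'_0$ is uniform. Player 2, who sees nothing and always earns $0$, chooses $j\in\{0,\dots,5\}$. Player 1 then guesses left or right, earning $1$ if $t$ lies in that cell and $0$ otherwise. Let

$$B=\{(t,j):t\in[1,2],\ j\ne0\}\cup\{(t,0):t\notin[1,2]\}.$$

Player 1's information sets are $I_1=B\cap\{3/2<t<3\}$, $I_2=B\setminus I_1$, and the complement of $B$. For every $t$, they partition the values of $j$ into $\{0\}$ and $\{1,\dots,5\}$, so the printed definition holds. The map $f$ exists, with $f(I_1)=f(I_2)=B\cap S'$.

Nature's weights on the seven nodes of $B\cap S'$ are uniform. The weights induced by $I_1$ or $I_2$ are $1/7$ on each middle node, and $0$ and $2/7$ on the two outer nodes. Thus $\epsilon^0_{I_1}=\epsilon^0_{I_2}=2/7$. All other errors vanish, so (1) is at most $2/7$ under any reach probabilities. Playing $j=0$ and always guessing left is an equilibrium of $\Gamma'$. Against its lift, Player 1 gains $1/3>2/7$ by guessing right at $I_1$.

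For such games, a valid bound results from using actual beliefs. Strategy-dependent terms of this kind are in the spirit of [7], and the proof is the performance-difference argument of Kakade and Langford [2].

**Theorem 4.** *In Theorem 2, replace admissibility by the assumption that $f$ exists for the given mapping. Fix any distribution $\beta_{I'}$ on each information set $I'$ of Player $i$ in $\Gamma'$. Let $b_I$ be the conditional law under $\tau$ of the rounded current node, given her information set $I$. Then (2) holds with the additional term*

$$\overline W\sum_{k\in\mathcal H_i}\mathbb E^\tau\|b_{I_k}-\beta_{f(I_k)}\|_1,$$

*where $I_k$ is the information set visited at level $k$, and the norm is read as zero if play has ended.*

*Proof.* Work upward through $\Gamma'$, with the other players following $\sigma'$. At each $I'$, let Player $i$ choose an action maximizing $\sum_x\beta_{I'}(x)V(xa')$, where $V$ is her resulting continuation payoff. This defines a strategy, so $V(r)\le u'_i(\sigma')+\delta$.

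Sum the expected increments of $V(h(s))$ along a play of $\tau$. As before, the other players contribute zero, and a nature node contributes at most $\frac{\overline W}{2}\epsilon^0_s$. Given $I$, Player $i$'s rounded action $a'$ is independent of the node. It contributes

$$\sum_x b_I(x)\big(V(xa')-V(x)\big)\le\overline W\,\|b_I-\beta_{f(I)}\|_1,$$

since the same sum under $\beta_{f(I)}$ is nonpositive. Hence $u_i(\tau)-V(r)$ is at most $\epsilon^R_{r,i}+\frac{\overline W}{2}\sum_{k\in\mathcal H_0}\epsilon^0_k(\tau)$ plus the additional term.

Repeat the summation along a play of $\sigma$, using the continuation payoffs of $\sigma'$. Now every player contributes zero, so $u'_i(\sigma')-u_i(\sigma)\le\epsilon^R_{r,i}+\frac{\overline W}{2}\sum_{k\in\mathcal H_0}\epsilon^0_k(\sigma)$. Adding the three inequalities proves the claim. □

## 6. CONCLUSIONS

The discretization bound follows from two facts: substitutions preserve information sets, and any play can be sampled on a random copy of the grid game. A telescoping sum then gives a bound that has no information-set term, halves the nature term, and applies to approximate equilibria without perfect recall. When continuous actions are only partly observed, the original bound can fail, and Theorem 4 replaces it. A natural next question is which such games allow its belief term to be bounded usefully before an equilibrium is computed.
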